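\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Sfour}{\mathbf{S4}}
\newcommand{\FOS}{\mathbf{FOS4}}
\newcommand{\FODEL}{\mathbf{FODEL}\text{-}\mathbf{S4}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\rs}{\mathord{\upharpoonright}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Separable Metric Spaces for\\
First-Order Modal and Dynamic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

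\begin{document}
\maketitle

\begin{abstract}
We determine the separable metrizable spaces $X$ such that first-order $\Sfour$ is complete for sheaves over $X$.
They are exactly the spaces with a nonempty open subset that is meagre or has only nowhere dense quasi-components.
We then prove a dichotomy.
If $X$ is moreover analytic (for instance, Polish) and its isolated points are not dense, then its logic is either first-order $\Sfour$ or $\Pi^2_1$-hard.
No other recursively axiomatizable logic therefore arises from such a space.
Both results extend to first-order dynamic epistemic logic, with pullback updates by finite preordered event models.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the topological semantics of epistemic logic, the open sets of a space are the pieces of evidence an agent may obtain, and $\Box$ is the interior operation.
A theorem of McKinsey and Tarski \cite{mt44} makes this semantics easy to apply.
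One may fix any separable metric space of states, and as long as its isolated points are not dense, its propositional logic is $\Sfour$.%
\footnote{Apply \cite{mt44} to an open subspace without isolated points. If the isolated points are dense, $\Box\Diamond p \to \Diamond\Box p$ is valid. See \cite{bgl15} for the propositional logics of all metric spaces.}

Awodey and Kishida \cite{ak08,ak12} extended the semantics to the first order using sheaves.
They showed that $\FOS$, the union of $\Sfour$ and classical first-order logic, is complete when the space is allowed to vary.
Kishida \cite{kis17} added dynamics by pulling Kripke sheaves back along product updates, and proposed integrating these updates with the topological structure available for $\Sfour$.
In that approach the modal, first-order and dynamic parts of the logic are independent modules.

The goal of this paper is to find out over which spaces this combination of modules is the whole logic, and what happens over the others.
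Recall that the \emph{quasi-component} of a point of a space $V$ is the intersection of the clopen subsets of $V$ containing it.
Call a space \emph{brittle} if it has a nonempty open subspace $V$ such that either $V$ is meagre or every quasi-component of $V$ is nowhere dense.
We prove the following for every nonempty separable metrizable $X$.
\begin{itemize}
\item
$\FOS$ is complete for sheaves over $X$ iff it is strongly complete for them, iff $X$ is brittle.
A single sentence witnesses incompleteness for all the other $X$ (Theorem~\ref{thm:char}).
\item
If $X$ is analytic and not brittle, and its isolated points are not dense, then its logic is $\Pi^2_1$-hard (Theorem~\ref{thm:dichotomy}).
Thus, among the analytic spaces whose propositional logic is $\Sfour$, the only recursively axiomatizable first-order logic is $\FOS$.
\item
Both statements carry over to first-order dynamic epistemic logic (DEL) with finite preordered event models.
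Moreover, if the isolated points of $X$ are not dense, then validity over $X$ is closed under update necessitation iff $X$ is brittle (Theorem~\ref{thm:del}).
\end{itemize}
The dividing line is neither dimension nor connectedness.
$\FOS$ is complete over the pseudo-arc, and over the convex set of finitely supported sequences in $\ell^2$, but the logic of $\ell^2$ itself is $\Pi^2_1$-hard.
The hard side also contains spaces no nonempty open subset of which is locally connected.

Section~\ref{sec:sheaves} reviews the semantics and collects the tools we need.
Section~\ref{sec:complete} proves the characterization and Section~\ref{sec:dichotomy} the dichotomy.
Section~\ref{sec:del} applies them to DEL.
Section~\ref{sec:connections} discusses earlier work, and Section~\ref{sec:conclusion} lists the cases that remain.
As in \cite{kis17}, known results are displayed as ``Facts'', with references in footnotes.

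\section{Sheaves over a Fixed Space}\label{sec:sheaves}

\subsection{Sheaf Semantics}

We fix a countable signature with equality and with infinitely many function and relation symbols of each arity.
$\FOS$ has the axioms and rules of classical first-order logic with equality and those of $\Sfour$, applied to all modal formulas.
A \emph{section} of a map $\pi : D \to X$ over an open set $O$ is a continuous $s : O \to D$ with $\pi(s(w)) = w$.

\begin{definition}
A \emph{model} over a space $X$ is a surjective local homeomorphism $\pi : D \to X$ together with a classical structure on each fibre $D_w$, such that function symbols, applied pointwise, take sections to sections.
Atomic formulas, connectives and quantifiers are evaluated at $w$ in $D_w$.
For $\bar a$ in $D_w$, take sections $\bar s$ through $\bar a$.
Then $w \models \Box\varphi(\bar a)$ iff $v \models \varphi(\bar s(v))$ for all $v$ in some neighbourhood of $w$.
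\end{definition}

The choice of $\bar s$ is immaterial, since any two sections agree on an open set.
We write $w \models \varphi(\bar s)$ for $w \models \varphi(\bar s(w))$.
Let $\Log(X)$ be the set of sentences true at all points of all models over $X$.
$\FOS$ is \emph{complete over $X$} if it proves every member of $\Log(X)$.
It is \emph{strongly complete over $X$} if every consistent set of sentences is true at some point of some model over $X$.

A preorder $(F, \le)$ is a space whose open sets are the upward closed sets.
Models over it are Kripke-sheaf models.
Each $a \in D_p$ has a \emph{transport} to $D_q$ for every $q \ge p$.
Transports compose and commute with function symbols, and $p \models \Box\varphi(\bar a)$ iff $\varphi$ holds of the transport of $\bar a$ at every $q \ge p$.

\begin{fact}\label{fact:kripke}
$\FOS$ is sound over every space.
Every consistent set of sentences is true at the root of a model with countable fibres over a countable rooted preorder.%
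\footnote{See \cite{ak08} for soundness and Section~6.1 of \cite{gss09} for the canonical Kripke sheaf. Function symbols can be replaced by their graphs, with necessitated axioms of functionality and persistence. Countability follows by applying the L\"owenheim--Skolem theorem to the Kripke sheaf as a two-sorted structure.}
\end{fact}

Such a model has a global section, obtained by transporting an individual from the root.

\subsection{Moving Models between Spaces}

Let $M$ be a model over $X$ and let $g : X' \to X$ be continuous.
The \emph{pullback} $g^*M$ has the structure $D_{g(w)}$ as its fibre at $w$, and $s \circ g$ is a section of it for each section $s$ of $M$.
Pulling back along an open map preserves truth.
We need a version of this for maps that are not open.

Let $Q \subseteq X$.
Say that $Q$ \emph{witnesses} $M$ if, whenever $w \models \Diamond\varphi(\bar s)$, every neighbourhood of $w$ contains some $v \in Q$ with $v \models \varphi(\bar s)$.
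Say that $g$ is \emph{$Q$-open} if, for every $w \in X'$ and neighbourhood $O$ of $w$, there is a neighbourhood $O'$ of $g(w)$ with $O' \cap Q \subseteq g(O)$.
Note that $X$ witnesses every model and that open maps are $X$-open.

\begin{lemma}\label{lem:pullback}
If $Q$ witnesses $M$ and $g$ is continuous and $Q$-open, then $w \models \varphi(\bar a)$ in $g^*M$ iff $g(w) \models \varphi(\bar a)$ in $M$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$, and only $\Diamond$ needs an argument.
If $w$ is in the closure of the set where $\varphi(\bar s \circ g)$ holds, then by continuity $g(w)$ is in the closure of the set where $\varphi(\bar s)$ holds.
Conversely, suppose $g(w) \models \Diamond\varphi(\bar s)$.
Given a neighbourhood $O$ of $w$, take $O'$ as above.
Some point of $O' \cap Q$ satisfies $\varphi(\bar s)$, and it is the image of a point of $O$.
\end{proof}

\begin{fact}\label{fact:extend}
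If a model over a subspace of $X$ has a global section, then it is the restriction of a model over $X$ with a global section.%
\footnote{Take the direct image along the inclusion $i$. The functor $i_*$ preserves finite products and satisfies $i^*i_* \cong 1$; see \cite{mm92}. The global section makes all fibres nonempty. Relation symbols are interpreted arbitrarily outside the subspace.}
\end{fact}

If the subspace is open, this extension does not change what is true at its points.

\subsection{Brittle Spaces}

From now on $X$ is a nonempty separable metrizable space, with a fixed countable base of nonempty open sets.

\begin{definition}
$X$ is \emph{brittle} if it has a nonempty open subspace $V$ that is meagre or has only nowhere dense quasi-components.
For nonempty open sets $O$ and $V$, we write $O \prec V$ if $O$ is contained in a single quasi-component of $V$.
\end{definition}

Quasi-components of $V$ are closed in $V$.
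So $X$ fails to be brittle iff it is a Baire space and every nonempty open $V$ has some $O \prec V$.
The relation $O \prec V$ persists when $O$ shrinks or $V$ grows.

The \emph{rigidity axioms} for a relation symbol $R$ are
\[
\forall \bar x\,(R\bar x \to \Box R\bar x)
\quad\text{and}\quad
\forall \bar x\,(\lnot R\bar x \to \Box\lnot R\bar x).
\]

\begin{lemma}\label{lem:tools}
Suppose $X$ is not brittle.
\begin{enumerate}
\item[(a)]
If the rigidity axioms for $R$ hold throughout $V$, $\bar s$ are sections over $V$, and $O \prec V$, then $R\bar s$ has the same truth value at all points of $O$.
\item[(b)]
Suppose each point $w$ of a nonempty open set $X_0$ is given a basic neighbourhood $B(w) \subseteq X_0$.
Then there are a nonempty open $V$ and a dense $A \subseteq V$ such that $V \subseteq B(w)$ for all $w \in A$.
\item[(c)]
There are dense open sets $G_0, G_1, \ldots$ such that, for every $w \in G = \bigcap_i G_i$ and every open $V \ni w$, some basic $O$ has $w \in O \prec V$.
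\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set where $R\bar s$ holds is clopen in $V$.

(b) Since $X$ is Baire, some $A_B = \{\, w \mid B(w) = B \,\}$ is somewhere dense.
Put $V = B \cap \inte\cl A_B$ and $A = A_B \cap V$.

(c) Enumerate the base as $B_0, B_1, \ldots$, and let $G_i$ be the union of $X \setminus \cl B_i$ and all $O \prec B_i$.
Every nonempty open $H \subseteq B_i$ has some $O \prec H$, and then $O \prec B_i$.
So $G_i$ is dense.
Given $w$ and $V$, use any $i$ with $w \in B_i \subseteq V$.
\end{proof}

\section{A Topological Characterization of Completeness}\label{sec:complete}

The two kinds of brittleness need different constructions.
A meagre space maps openly onto a Kripke frame.
A space with nowhere dense quasi-components maps, in general not openly, into a completion of that frame.

\subsection{Meagre Spaces}

The following lemma will be used again in Section~\ref{sec:dichotomy}.

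\begin{lemma}\label{lem:approx}
Let $V$ be a nonempty separable metrizable space without isolated points, let $M_0, M_1, \ldots$ be closed nowhere dense subsets, and let $F$ be a countable preorder with root $p_0$.
There are continuous maps $g_0 \le g_1 \le \cdots : V \to F$, with $g_0$ constantly $p_0$, such that
\begin{enumerate}
\item[(i)] $g_k$ agrees with $g_j$ on $M_j$ whenever $k \ge j$;
\item[(ii)] if $g_k(w) \le q$ for all $k$, then every neighbourhood of $w$ contains a point $v$ with $g_k(v) = q$ for all large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain the condition that each fibre of $g_k$ is contained in the closure of its interior, and we mark at most one point at each stage.
List the pairs $(B, q)$, with $B$ basic and $q \in F$, so that each occurs infinitely often.

Let $(B, q)$ be the $k$th pair.
If no $w \in B$ has $g_k(w) \le q$, put $g_{k+1} = g_k$.
Otherwise $B$ meets $\inte g_k^{-1}(p)$ for some $p \le q$.
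Choose a nonempty regular open $H$ whose closure lies in $B \cap \inte g_k^{-1}(p)$ and misses $M_0, \ldots, M_k$ and all points marked so far.
Let $g_{k+1}$ be $q$ on $H$ and $g_k$ elsewhere, and mark a point of $H$.

The preimage of an upward closed set either is unchanged or gains $H$, so $g_{k+1}$ is continuous.
The condition on fibres needs checking only at boundary points of $H$.
By regularity these lie in the closure of $(\inte g_k^{-1}(p)) \setminus \cl H$, where $g_{k+1}$ is still $p$.
Clause (i) is immediate.
For (ii), take a basic $B \ni w$ inside the given neighbourhood, and let $v$ be a point marked at a stage for $(B, q)$.
\end{proof}

\begin{lemma}\label{lem:meagre}
If a nonempty separable metrizable $V$ is meagre in itself, then every consistent set of sentences is true at a point of a model over $V$ with a global section.
\end{lemma}

\begin{proof}
Take a model over $F$ from Fact~\ref{fact:kripke}.
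The space $V$ has no isolated points.
Apply Lemma~\ref{lem:approx} with $V = \bigcup_j M_j$ and $M_0 \ne \varnothing$.
By (i), each sequence $g_k(w)$ has an eventual value $g(w)$, and $g$ is $p_0$ on $M_0$.
The preimage under $g$ of an upward closed set is the union of its preimages under the $g_k$, so $g$ is continuous.
By (ii) it is open.
Now apply Lemma~\ref{lem:pullback}.
\end{proof}

\subsection{Adding Limits to a Kripke Sheaf}

In this subsection and the next, $Q \subseteq 2^\omega$ is the set of eventually zero sequences, and ``almost all'' means all but finitely many.

\begin{lemma}\label{lem:limits}
Every consistent set of sentences is true at $0^\omega$ in a model over $2^\omega$ that is witnessed by $Q$ and in which every individual lies on a global section.
\end{lemma}

\begin{proof}
Take a model $D$ over $F$, with root $p_0$, from Fact~\ref{fact:kripke}.
For $p \in F$, let $e_p : \omega \to \{\, q \mid q \ge p \,\}$ take each value infinitely often.
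Label the finite binary strings by
\[
\lambda(\varnothing) = p_0, \qquad
\lambda(s0) = \lambda(s), \qquad
\lambda(s1) = e_{\lambda(s)}(|s|).
\]
For every $q \ge \lambda(s)$ there are then infinitely many $k$ with $\lambda(s0^k1) = q$.

\emph{The fibres.}
A \emph{thread} along $b \in 2^\omega$ is a sequence $a$ with $a_n \in D_{\lambda(b \rs n)}$.
It \emph{jumps} at $n \ge 1$ if $a_n$ is not the transport of $a_{n-1}$.
We choose an infinite $I_b \subseteq \omega$ and a set $T_b$ of threads as follows.

For $b \in Q$, let $I_b = \omega$ and let $T_b$ consist of the threads with finitely many jumps.
These are eventually constant.

For $b \notin Q$, fix Skolem functions for all modal formulas in each $D_p$.
Close the set of threads with finitely many jumps under pointwise application of these and of the function symbols.
The result $S_b$ is countable.
By diagonalization, choose an infinite $I_b \subseteq \{\, n \mid b(n) = 1 \,\}$ such that, for every $\varphi$ and every $\bar a$ in $S_b$, the truth value of $\lambda(b \rs n) \models \varphi(\bar a_n)$ is eventually constant on $I_b$.
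Let $T_b$ consist of the threads that agree with some member of $S_b$ at almost all $n \in I_b$ and jump only finitely often outside $I_b$.
Every member of $S_b$ agrees on $I_b$ with a member of $T_b$, obtained by transporting between consecutive elements of $I_b$.

In both cases $T_b$ is closed under the function symbols and contains all threads with finitely many jumps.
For $\bar a$ in $T_b$, write
\[
b \Vdash \varphi(\bar a)
\iff
\lambda(b \rs n) \models \varphi(\bar a_n) \text{ for almost all } n \in I_b .
\]
By construction $\Vdash$ commutes with the Boolean connectives and with quantification over $T_b$.
Also $b \Vdash a = a'$ iff $a_n = a'_n$ for almost all $n \in \omega$, since almost all jumps are in $I_b$.
The fibre at $b$ is $T_b$ modulo this equivalence, with its structure given by $\Vdash$.

\emph{The topology.}
Let $a \in T_b$ and put $a^b = a$.
For $c \ne b$, let $n$ be least with $c(n) \ne b(n)$.
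Let $a^c \in T_c$ be the thread that begins with $a_0, \ldots, a_n$ and never jumps afterwards.
Put $\hat a(c) = [a^c]$.

For all $c'$ sufficiently close to $c$ we have $(a^c)^{c'} = a^{c'}$.
Also, if $a, a' \in T_c$ agree from $m$ on, then $\hat a(c') = \hat a'(c')$ whenever $c' \rs m = c \rs m$.
Hence any two of the functions $\hat a$ agree on an open set.
So their images of open sets form a base for a topology, in which the projection is a local homeomorphism and each $\hat a$ is a global section.
Function symbols take sections to sections because $f(\bar a)^c = f(\bar a^c)$.

\emph{Truth.}
We show by induction that $b \models \varphi([\bar a])$ iff $b \Vdash \varphi(\bar a)$.
Only $\Box$ remains to be considered.

Suppose $b \Vdash \Box\varphi(\bar a)$.
Boxed formulas persist under transport, and almost all jumps are in $I_b$.
So there is $m$ such that $\lambda(b \rs n) \models \Box\varphi(\bar a_n)$ for \emph{all} $n \ge m$.
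Then $c \Vdash \varphi(\bar a^c)$ whenever $c \rs m = b \rs m$, and so $b \models \Box\varphi([\bar a])$.

Suppose instead $b \Vdash \lnot\Box\varphi(\bar a)$.
We find $c \in Q$ arbitrarily close to $b$ with $c \Vdash \lnot\varphi(\bar a^c)$.
If $b \notin Q$, take a large $n \in I_b$ and some $q \ge \lambda(b \rs n)$ at which the transport of $\bar a_n$ falsifies $\varphi$.
Choose $k \ge 1$ with $\lambda((b \rs n)0^k1) = q$, and put $c = (b \rs n)0^k10^\omega$.
Since $b(n) = 1$, this $c$ first differs from $b$ at $n$, as required.
If $b \in Q$, then $\lambda(b \rs n)$ and $\bar a_n$ are eventually constant.
Choose $q$ for their eventual values, and put $c = (b \rs n)10^\omega$ for a large $n$ with $\lambda((b \rs n)1) = q$.

This completes the induction and shows that $Q$ witnesses the model.
Finally, $0^\omega$ satisfies the same sentences as $p_0$.
\end{proof}

\subsection{Spaces with Nowhere Dense Quasi-Components}

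A space with nowhere dense quasi-components need not have any small clopen sets.
Since our witnesses lie in a countable set, it is enough to separate finitely many points at a time.

\begin{lemma}\label{lem:qopen}
Let $V$ be a nonempty separable metrizable space whose quasi-components are nowhere dense.
There is a continuous $Q$-open map $g : V \to 2^\omega$ taking the value $0^\omega$.
\end{lemma}

\begin{proof}
Every nonempty open set meets infinitely many quasi-components.
Moreover, given finitely many points in distinct quasi-components, any subset of them is separated from the rest by a clopen set.

Let $B_0, B_1, \ldots$ be a base.
We choose clopen sets $C_n$, and put $g(w)(n) = 1$ iff $w \in C_n$.
Along the way we mark points, all in distinct quasi-components, starting with one arbitrary point.
At stage $n$, the sets $C_0, \ldots, C_{n-1}$ partition $V$ into clopen cells $V_s$, for $s \in 2^n$.
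For each $i \le n$ and $s \in 2^n$ with $B_i \cap V_s \ne \varnothing$, mark two new points $v^0_{i,s}, v^1_{i,s} \in B_i \cap V_s$.
Choose $C_n$ to contain the new points $v^1_{i,s}$ and no other marked point.

The first marked point is sent to $0^\omega$, and $g(v^e_{i,s}) = se0^\omega$.
Let $w \in B_i$ and $s = g(w) \rs i$.
By induction on length, $B_i$ meets $V_t$ for every $t$ extending $s$.
Hence $g(B_i)$ contains every member of $Q$ extending $s$.
\end{proof}

\subsection{The Characterization}

Take a binary symbol $\preccurlyeq$ and a unary symbol $P$.
Let $\theta$ be the result of prefixing $\Box$ to the conjunction of the following.
\begin{enumerate}
\item[(T1)] Transitivity and the rigidity axioms for $\preccurlyeq$.
\item[(T2)] $\exists x\, Px$.
\item[(T3)] $\forall x\,(Px \to \Box\forall y\,(Py \to y \preccurlyeq x))$.
\item[(T4)] $\forall x\,(Px \to \Diamond\exists y\,(Py \wedge \lnot\, x \preccurlyeq y))$.
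\end{enumerate}
It describes a quantity that is everywhere at a local maximum but nowhere locally constant.
It is consistent.
Over $(\omega, \le)$, take the constant domain $\omega$, let $P$ be $\{n\}$ at $n$, and let $\preccurlyeq$ be $\ge$.

\begin{theorem}\label{thm:char}
For a nonempty separable metrizable space $X$, the following are equivalent.
\begin{enumerate}
\item[(1)] $X$ is brittle.
\item[(2)] $\FOS$ is strongly complete over $X$.
\item[(3)] $\FOS$ is complete over $X$.
\item[(4)] $\theta$ is satisfiable over $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), witnessed by $V$, and let a consistent set be given.
It is true at a point of a model over $V$ with a global section, either by Lemma~\ref{lem:meagre} or by Lemmas~\ref{lem:limits}, \ref{lem:qopen} and~\ref{lem:pullback}.
Fact~\ref{fact:extend} then gives (2).
The implications from (2) to (3) and from (3) to (4) are immediate.

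Suppose $X$ is not brittle and (T1)--(T4) hold throughout a nonempty open $X_0$.
For each $w \in X_0$, use (T2) and (T3) to choose a section $s_w$ over a basic neighbourhood $B(w) \subseteq X_0$ such that $w \models Ps_w$, and $\forall y\,(Py \to y \preccurlyeq s_w)$ holds throughout $B(w)$.
Take $V$ and $A$ from Lemma~\ref{lem:tools}(b), and take $O \prec V$.
For $w, v \in A \cap O$ we have $s_w \preccurlyeq s_v$ at $w$, and hence throughout $O$ by Lemma~\ref{lem:tools}(a).

Fix $w \in A \cap O$.
By (T4), some point of $O$ has an individual $b$ with $Pb$ and $\lnot\, s_w \preccurlyeq b$.
By (T1) and (T3), there is a section $t$ through $b$, over an open $H \subseteq O$, such that $\lnot\, s_w \preccurlyeq t$ and $\forall y\,(Py \to y \preccurlyeq t)$ hold throughout $H$.
At any $v \in A \cap H$ we then have $s_w \preccurlyeq s_v \preccurlyeq t$, contradicting transitivity.
So (4) implies (1).
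\end{proof}

In two classes of spaces the criterion takes a more familiar form.

\begin{corollary}\label{cor:classes}
Let $X$ be nonempty, separable and metrizable.
\begin{enumerate}
\item[(a)] If $X$ is locally compact, $\FOS$ is complete over $X$ iff some nonempty open set contains no connected set with nonempty interior.
\item[(b)] If $X$ is homogeneous and Baire, for instance a Polish group, $\FOS$ is complete over $X$ iff $X$ is not locally connected.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $X$ is Baire.
For (a), a connected subset of $V$ lies in a quasi-component of $V$, which gives one direction.
Conversely, suppose $V$ contains no connected set with interior, and take a compact $K \subseteq V$ with interior.
Each quasi-component of $\inte K$ lies in a quasi-component of $K$.
The latter is connected by compactness, and so has empty interior.

For (b), a locally connected Baire space is clearly not brittle.
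If $X$ is not brittle, some point has the property in Lemma~\ref{lem:tools}(c), and by homogeneity every point does.
The quasi-components of each open set are then clopen in it, and hence connected.
\end{proof}

For example, $\FOS$ is complete over every nondegenerate indecomposable metric continuum, such as the pseudo-arc, since its proper subcontinua have empty interior.
It is complete over the finitely supported sequences in $\ell^2$, which are meagre in themselves.

For an example on the other side, enumerate the rationals of $(0,1)$ as $q_n$, and take the closure of the graph of $\sum_n 2^{-n}\sin(1/(t - q_n))$ over the irrational $t \in (0,1)$.
No nonempty open subset of this continuum is locally connected.
Yet its projection to $[0,1]$ has connected fibres, so the preimages of closed intervals are connected, and they give arbitrarily small neighbourhoods of the points of the graph.
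Hence it is not brittle.

\section{The Dichotomy}\label{sec:dichotomy}

One might hope to axiomatize the logic of a non-brittle space by adding $\lnot\theta$ and similar axioms.
We now show that this is impossible for analytic spaces whose isolated points are not dense.
Here a separable metrizable space is \emph{analytic} if it is a continuous image of a Polish space.
All Borel subsets of Polish spaces are analytic.

We will write a sentence that forces some fibre to be the full standard model $\mathfrak N = (\omega, \mathcal P(\omega))$ of second-order arithmetic.
There are two obstacles.
Individuals may exist only on small neighbourhoods, and we do not assume that the space has any connected open sets.

\subsection{Arithmetic along a Tree}

We write $\ACA$ as a one-sorted theory with extensionality, using a predicate $N$ for numbers and treating the other individuals as sets.
It is finitely axiomatizable.%
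\footnote{See Section~VIII.1 of \cite{sim09}.}
We identify numbers with finite sequences of numbers by a primitive recursive bijection.
We add defined symbols for the following.
\begin{itemize}
\item The prefix relation $\sigma \sqsubseteq \tau$, and the predicate $\Ch(Y)$, saying that the set $Y$ is a chain under $\sqsubseteq$.
\item Concatenation $\sigma\tau$, and the operation $\sigma \backslash \rho$, which gives the $\tau$ with $\sigma\tau = \rho$ if there is one.
\item The characteristic sequence $Y \rs m$ of $Y$ below $m$, and the column $\col(Y, j) = \{\, n \mid (j, n) \in Y \,\}$.
\item The least element $\sep(Y, Z)$ of $Y \setminus Z$.
\item The set $\dec(Y, Z)$, defined for chains $Y$ and $Z$ as follows.
Write $Y(k)$ for the entry at position $k$ of the sufficiently long members of $Y$, if there are any.
Call $k$ an \emph{$n$-split} if $Y(k)$ and $Z(k)$ are defined and different, and $Y(k)$, read as a sequence, has length greater than $n + 1$.
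Then $n \in \dec(Y, Z)$ iff there is an $n$-split and, for the least one $k$, the entry of $Y(k)$ at position $n$ is $1$.
\end{itemize}
Positions start at $0$.
In all unspecified cases an operation returns $0$ or the empty set, according to the kind of its values.
The sets involved exist by arithmetical comprehension.

Take one more unary predicate $U$.
Let $\alpha$ be the conjunction of the following, in which $\sigma, \tau$ range over numbers and $Y$ over sets.
\begin{enumerate}
\item[(A1)] $\ACA$, the definitions above, and the rigidity axioms for $=$, $N$, $<$, $\in$, $\sqsubseteq$ and $\Ch$.
\item[(A2)] $U$ is a nonempty chain of sequences closed under prefixes, and $\forall\sigma\,(U\sigma \to \Box U\sigma)$.
\item[(A3)] $\exists Y\,\forall\sigma\,(\sigma \in Y \leftrightarrow U\sigma)$.
\item[(A4)] $\forall Y\,\bigl(\forall\sigma\,(\sigma \in Y \leftrightarrow U\sigma) \to \Diamond\exists\sigma\,(U\sigma \wedge \sigma \notin Y)\bigr)$.
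\item[(A5)] $\forall\sigma\,\forall\tau\,\bigl(\lnot U\sigma \wedge \Diamond U\sigma \to \Diamond U(\sigma\tau)\bigr)$.
\end{enumerate}
Thus the sequences index a tree of open sets, and each point has an individual recording its path through the tree.
By (A5), all descendants of an open set accumulate at each of its boundary points.

\begin{lemma}\label{lem:intended}
If the isolated points of $X$ are not dense, then $U$ can be interpreted in the constant sheaf $X \times \mathfrak N$ so that $\alpha$ holds throughout a nonempty open set.
\end{lemma}

\begin{proof}
Let $V$ be a nonempty open set without isolated points, with a dense sequence $(v_j)$.
Apply Lemma~\ref{lem:approx} to $F = (\omega^{<\omega}, \sqsubseteq)$ and $M_j = \{v_j\}$.
Let $U\sigma$ hold at $w \in V$ iff $\sigma \sqsubseteq g_k(w)$ for some $k$.
Then (A1)--(A3) hold on $V$.

Every open neighbourhood of $w \in V$ contains some $v_j$.
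Put $\rho = g_j(v_j)$.
By (i) and (ii), for each of two incomparable extensions of $\rho$, the neighbourhood contains a point at which that extension is in $U$.
At most one of the two is in $U$ at $w$.
This gives (A4).

Suppose $w \models \lnot U\sigma \wedge \Diamond U\sigma$.
Each $g_k(w)$ is in $U$ throughout a neighbourhood of $w$, and so is comparable with $\sigma$.
It does not extend $\sigma$.
Hence $g_k(w) \sqsubseteq \sigma\tau$ for all $k$, and (ii) gives (A5).
\end{proof}

\subsection{Recovering the Standard Model}

The \emph{standard part} of a set $Y$ in a model of $\ACA$ is the set of standard numbers belonging to $Y$.
The main task below is to obtain an arbitrary $r \subseteq \omega$ as a standard part.
We build a Cantor set of points whose paths carry longer and longer initial segments of $r$.
Between these segments the paths contain blocks that we cannot control, possibly of nonstandard length.
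We arrange that the blocks are the same on all paths, so that they cancel when two paths are compared.

\begin{theorem}\label{thm:standard}
Let $X$ be analytic and not brittle.
If $\alpha$ holds throughout a nonempty open set $X_0$ in a model over $X$, then the arithmetical structure of some fibre over $X_0$ is isomorphic to $\mathfrak N$.
\end{theorem}

\begin{proof}
Being analytic, $X$ has the Baire property in a metric completion.
Being a Baire space, it is nonmeagre in every nonempty open subset of the completion.
So it is comeagre there, and contains a dense completely metrizable subspace $C$.%
\footnote{See 21.6, 8.26 and 3.11 of \cite{kec95}.}
Fix a compatible complete metric on $C$, and take $G_i$ and $G$ from Lemma~\ref{lem:tools}(c).

For each $w \in X_0$, use (A3) to choose a set-valued section $S_w$, over a basic neighbourhood $B(w) \subseteq X_0$, whose value at $w$ is the extension of $U$ at $w$.
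Take $V$ and $A$ from Lemma~\ref{lem:tools}(b).
By a \emph{word} we mean a number-valued section over $V$.
Numerals give words, and words are closed under concatenation and $\backslash$.
For a word $\sigma$, let $U_\sigma$ be the open set $\{\, w \in V \mid w \models U\sigma \,\}$.

Call an open $H \subseteq V$ \emph{full at $\sigma$} if it meets $U_{\sigma\tau}$ for every word $\tau$.
A set that is full at $\sigma$ is full at each $\sigma\tau$.
By (A5), $H$ is full at $\sigma$ whenever it contains a boundary point of $U_\sigma$.

\medskip\noindent
\emph{Step 1. If $H \subseteq U_\sigma$ is nonempty and open, then $H$ contains a boundary point of $U_{\sigma\tau}$ for some word $\tau$.}

Take $O \prec H$ and $v \in A \cap O$.
The set of points of $O$ satisfying $\exists\rho\,(U\rho \wedge \rho \notin S_v)$ is nonempty by (A4), and open by (A1) and (A2).
So it contains some $v' \in A$.
Both $S_v$ and $S_{v'}$ are defined on all of $V$, so $\rho = \sep(S_{v'}, S_v)$ is a word.

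At $v'$ we have $\rho \in S_{v'}$ and $\rho \notin S_v$.
By Lemma~\ref{lem:tools}(a), $\rho \notin S_v$ also holds at $v$.
Thus $v' \in U_\rho$ and $v \notin U_\rho$.
Since $v \in U_\sigma$, we have $\rho \not\sqsubseteq \sigma$ at $v$, and hence throughout $O$.
At $v'$ the two words are comparable.
So $\sigma \sqsubseteq \rho$ holds at $v'$, and hence throughout $O$.

Put $\tau = \sigma \backslash \rho$.
Then $\sigma\tau$ agrees with $\rho$ on $O$, so the open set $U_{\sigma\tau} \cap H$ contains $v'$ but not $v$.
As $O \prec H$, it cannot be closed in $H$.

\medskip\noindent
\emph{Step 2. A Cantor set of points carrying a given $r \subseteq \omega$.}

Identify $r$ with its characteristic function.
For $i \in \omega$ and $e \in \{0, 1\}$, let $c_{i,e}$ be the number coding the sequence $(r(0), \ldots, r(i-1), e)$.
Let $\ell_{i,e}$ be the word given by the numeral for the one-entry sequence $(c_{i,e})$.
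We construct words $\tau_i$, and nonempty open sets $H_s \subseteq V$ for $s \in 2^{<\omega}$.
Writing
\begin{equation}\label{eq:words}
\sigma_\varnothing = \tau_0, \qquad
\sigma_{se} = \sigma_s\,\ell_{i,e}\,\tau_{i+1} \quad (s \in 2^i),
\end{equation}
we require that $H_s$ be full at $\sigma_s$, and that for $s \in 2^i$
\begin{equation}\label{eq:shrink}
\cl H_{se} \subseteq H_s \cap U_{\sigma_s} \cap G_i,
\qquad
\operatorname{diam}(C \cap H_{se}) < 2^{-i}.
\end{equation}

Put $H_\varnothing = V$, and obtain $\tau_0$ from Step~1 applied to the empty word.
Given level $i$, treat the strings $se \in 2^{i+1}$ one at a time, keeping a current word $\tau$ that is initially empty.
When $se$ is treated, $H_s$ meets $U_{\sigma_s \ell_{i,e} \tau}$ by fullness.
Choose $H_{se}$ inside this intersection so as to satisfy \eqref{eq:shrink}.
By Step~1, $H_{se}$ is full at $\sigma_s \ell_{i,e} \tau\tau'$ for some word $\tau'$.
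Replace $\tau$ by $\tau\tau'$ and go on to the next string.
Let $\tau_{i+1}$ be the final $\tau$.
Fullness persists under extension, so each $H_{se}$ is full at $\sigma_{se}$.

By \eqref{eq:shrink} and the completeness of $C$, each $\beta \in 2^\omega$ has a point $w_\beta \in \bigcap_i H_{\beta \rs i}$.
It lies in $G$ and in every $U_{\sigma_{\beta \rs i}}$.

\medskip\noindent
\emph{Step 3. Decoding $r$.}

For basic sets $B \subseteq X_0$ and $O \subseteq B \cap V$, let $\mathcal K(B, O)$ consist of those $r' \subseteq \omega$ for which some set-valued section over $B$ has standard part $r'$ at every point of $O$.
We show that $r$ belongs to some $\mathcal K(B, O)$.

Since $w_\beta \in G$, there is a basic $O_\beta$ with $w_\beta \in O_\beta \prec B(w_\beta) \cap V$.
Uncountably many $\beta$ give the same pair $(B(w_\beta), O_\beta) = (B, O)$.
Among them are $\beta$ and $\gamma$ that differ at infinitely many places.
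Put $Y = S_{w_\beta}$ and $Z = S_{w_\gamma}$, both sections over $B$.
At $w_\beta$, the set $Y$ is a chain containing every $\sigma_{\beta \rs i}$.
At $w_\gamma$, the set $Z$ is a chain containing every $\sigma_{\gamma \rs i}$.
By Lemma~\ref{lem:tools}(a), all of this holds at every point of $O$.

Work in the fibre at such a point, and let $n$ be standard.
Let $i > n$ be least with $\beta(i) \ne \gamma(i)$.
By \eqref{eq:words}, $\sigma_{\beta \rs (i+1)}$ and $\sigma_{\gamma \rs (i+1)}$ are concatenations of the same blocks, except for the single entries $c_{j,\beta(j)}$ and $c_{j,\gamma(j)}$, for $j \le i$.
These entries code sequences of length $j + 1$, and differ iff $\beta(j) \ne \gamma(j)$.
So the least $n$-split of $Y$ and $Z$ is the position of the block $\ell_{i,\beta(i)}$.
The entry of $c_{i,\beta(i)}$ at position $n$ is $r(n)$.
Hence the section $\dec(Y, Z)$ has standard part $r$ throughout $O$.

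\medskip\noindent
\emph{Step 4. Some $\mathcal K(B, O)$ is all of $\mathcal P(\omega)$.}

Enumerate these families as $\mathcal K_0, \mathcal K_1, \ldots$.
They do not depend on $r$, so by Steps~2 and~3 they cover $\mathcal P(\omega)$.
Each is closed under taking columns, since $\col(Y, j)$ is a section over $B$ whenever $Y$ is one and $j$ is a numeral.
Suppose each $\mathcal K_j$ omits some $r_j$.
Then the set whose $j$th column is $r_j$, for every $j$, belongs to no $\mathcal K_j$, a contradiction.

\medskip\noindent
\emph{Step 5. Standardness.}

Fix $B$ and $O$ as in Step~4, with a section $Y_r$ for each $r \subseteq \omega$, and take $w \in O \cap G$.
Suppose the fibre at $w$ has a nonstandard number.
Extend it to a number-valued section $m$ over an open $B' \subseteq O$, and take $O'$ with $w \in O' \prec B'$.
By Lemma~\ref{lem:tools}(a), $m$ exceeds every numeral throughout $O'$.
So the sections $\rho_r = Y_r \rs m$ are pairwise incomparable at every point of $O'$.

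By Step~1, $O'$ contains a boundary point of $U_\sigma$ for some word $\sigma$.
By (A5) at that point, each of the open sets
\[
\{\, v \in O' \mid v \models U(\sigma\rho_r) \,\} \qquad (r \subseteq \omega)
\]
is nonempty.
They are pairwise disjoint, because $U$ is a chain at each point.
This contradicts the separability of $X$.

So all numbers at $w$ are standard.
Every subset of $\omega$ is represented there, and by extensionality uniquely so.
\end{proof}

\subsection{The Complexity of the Logic of a Space}

A set of numbers is $\Pi^2_1$ if its complement has the form
\[
\{\, n \mid (\mathfrak N, \mathcal R) \models \varphi(n) \text{ for some } \mathcal R \subseteq \mathcal P(\omega) \,\},
\]
where $\varphi$ is a formula of second-order arithmetic with a predicate for $\mathcal R$.
A $\Pi^2_1$-hard set is not definable in second-order arithmetic, let alone recursively enumerable.

\begin{theorem}\label{thm:dichotomy}
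Let $X$ be an analytic separable metrizable space whose isolated points are not dense.
If $X$ is brittle, $\Log(X)$ is the set of sentences provable in $\FOS$.
Otherwise $\Log(X)$ is $\Pi^2_1$-hard, and it is $\Pi^2_1$-complete if $X$ is moreover a recursively presented Polish space.
\end{theorem}

\begin{proof}
The brittle case is Theorem~\ref{thm:char}.
Suppose $X$ is not brittle, and let $\varphi$ be a non-modal sentence of second-order arithmetic with extra predicates not occurring in $\alpha$.
Then
\begin{equation}\label{eq:reduction}
\Box(\alpha \wedge \varphi) \text{ is satisfiable over } X
\iff
\varphi \text{ holds in some expansion of } \mathfrak N .
\end{equation}
From left to right this is Theorem~\ref{thm:standard}.
From right to left, use Lemma~\ref{lem:intended} with the same expansion in every fibre.
So $n \mapsto \lnot\Box(\alpha \wedge \varphi(n))$ reduces any given $\Pi^2_1$ set to $\Log(X)$.

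For the upper bound, take a model over $X$.
Choose Skolem functions for all modal formulas in each fibre, and a section over a basic set through each individual.
Start with one individual in each fibre, and close under the Skolem functions, the function symbols, and the values of the chosen sections.
This gives an open subset of $D$ of size at most $2^{\aleph_0}$.
By induction on formulas, it is a model with the same truth relation.
Code its individuals by reals.
Its projection, chosen sections, interpretation and truth relation are then coded by one set of reals.
For a recursively presented $X$, being such a code is expressible in second-order arithmetic.
So satisfiability over $X$ is $\Sigma^2_1$.
\end{proof}

In \eqref{eq:reduction}, $\varphi$ may assert a linear order of $\mathcal P(\omega)$ together with an enumeration of the predecessors of each element.
This gives one sentence that is satisfiable over any given space on the hard side iff the continuum hypothesis holds.

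For Polish spaces the dichotomy also applies to \emph{constant domains}, that is, to models of the form $X \times \Delta \to X$ with $\Delta$ discrete.

\begin{corollary}\label{cor:constant}
Let $X$ be a Polish space whose isolated points are not dense.
The equality-free sentences valid in all constant-domain models over $X$ are those provable in $\FOS$ if $X$ is brittle, and form a $\Pi^2_1$-hard set otherwise.
\end{corollary}

\begin{proof}
Consider a surjective map of sheaves that commutes with function symbols and preserves and reflects relations.
By induction it preserves and reflects equality-free formulas.

If $X$ is brittle then, being Baire, it has an open $V$ as in Lemma~\ref{lem:qopen}.
In the models over $V$ obtained from Lemma~\ref{lem:limits}, every individual lies on a global section.
Each is therefore the image of $V \times \Delta$ under such a map, where $\Delta$ is its set of global sections.
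Extend the relations arbitrarily to $X \times \Delta$.

If $X$ is not brittle, replace $=$ in $\alpha \wedge \varphi$ by a new symbol, and add its congruence axioms under the $\Box$.
On an open set where the resulting conjunction holds, the congruence is open by rigidity, so the quotient is a sheaf model of $\alpha \wedge \varphi$.
Lemma~\ref{lem:intended} uses a constant domain, so \eqref{eq:reduction} holds for the modified sentence.
\end{proof}

\section{Application: Pullback Update}\label{sec:del}

The pullback update of \cite{kis17}, which extends the product update of \cite{bms98}, makes sense over any space.
An \emph{event model} is a finite preorder $E$ with a sentence $\Pre(e)$ for each $e \in E$.
Given a model $M$ over $X$, let
\[
X \otimes E = \{\, (w, e) \mid w \models \Pre(e) \,\}
\]
with the subspace topology from $X \times E$.
The updated model is the pullback of $M$ along the projection $X \otimes E \to X$.
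We put $w \models [E, e]\varphi(\bar a)$ iff $w \models \Pre(e)$ implies $(w, e) \models \varphi(\bar a)$.
The announcement $[\psi!]$ is the case of one event with precondition $\psi$.

The reduction axioms are valid over all spaces.
Those for atoms, connectives and quantifiers hold because the fibres are unchanged.
The axiom
\[
[E, e]\Box\varphi \leftrightarrow \Bigl(\Pre(e) \to \Box\bigwedge_{e' \ge e}[E, e']\varphi\Bigr)
\]
holds because the traces of the sets $O \times \{\, e' \mid e' \ge e \,\}$, for open $O \ni w$, form a neighbourhood base at $(w, e)$.
Let $\FODEL$ be $\FOS$ with the reduction axioms and replacement of provable equivalents.
It is sound over all spaces, and in it every formula is provably equivalent to a static one.

\emph{Update necessitation} is the rule leading from $\varphi$ to $[E, e]\varphi$.
It preserves validity over the class of all spaces.
Over a fixed space it need not, since an update changes the space.

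\begin{theorem}\label{thm:del}
Let $X$ be a nonempty separable metrizable space.
\begin{enumerate}
\item[(a)] $\FODEL$ is complete over $X$ iff it is strongly complete over $X$, iff $X$ is brittle.
\item[(b)] If the isolated points of $X$ are not dense, then the dynamic sentences valid over $X$ are closed under update necessitation iff $X$ is brittle.
\item[(c)] If $X$ is analytic and not brittle, and its isolated points are not dense, then these sentences form a $\Pi^2_1$-hard set.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a) and (c) follow by reduction from Theorems~\ref{thm:char} and~\ref{thm:dichotomy}.
For (b), if $X$ is brittle, its valid sentences are those valid over all spaces, and so are closed under the rule.

Conversely, suppose $X$ is not brittle, so that $\lnot\theta$ is valid over $X$.
Let $X'$ be a countable dense subset of a nonempty open set without isolated points.
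Then $X'$ is meagre in itself.
By Lemma~\ref{lem:meagre}, $\theta$ holds at a point of a model over $X'$ with a global section.
Extend this model to $X$ by Fact~\ref{fact:extend}, and interpret a nullary symbol $J$ as $X'$.
Announcing $J$ returns the model over $X'$.
So $[J!]\lnot\theta$ is not valid over $X$.
\end{proof}

\section{Connections to Earlier Work}\label{sec:connections}

The completeness theorems of Awodey and Kishida \cite{ak08,ak12}, and the dynamic one of \cite{kis17}, allow the space or frame to depend on the theory.
Rasiowa and Sikorski \cite{rs63} introduced the constant-domain semantics and proved completeness for subspaces of the irrationals.
The closest predecessor of Theorem~\ref{thm:char} is Kremer's theorem \cite{kre14} that quantified $\Sfour$ is strongly complete over the rational line, with a constant countable domain.
Lemma~\ref{lem:meagre} follows the same general strategy of transferring a Kripke model along a map.
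Lando \cite{lan15} proved a first-order completeness theorem in which a measure algebra replaces the powerset of a space.

Two obstacles to completeness are known for constant domains; see \cite{rs63,kre14}.
One is the Baire property of the space, when the domain is countable.
The other is local connectedness.
In our arguments the fibres have arbitrary size, and Baire category is applied to the domains of sections rather than to the individuals.
Local connectedness alone is no obstacle for sheaves, as the finitely supported sequences in $\ell^2$ show.

The device of completing a binary tree by its branches is familiar from the propositional case, in particular from Kremer's proof of strong completeness \cite{kre13}.
Lemma~\ref{lem:limits} supplies the individuals at the limit points and keeps the witnesses in a fixed countable set.
The latter feature is what lets Lemma~\ref{lem:qopen} work without small clopen sets.
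Steps~2 and~3 of Theorem~\ref{thm:standard} adapt an idea from set theory, going back to Mostowski \cite{mos76}, that two separately generic sequences can jointly code any given real.
Here the coding takes place in a sheaf of possibly nonstandard models, and the Cantor set is needed to find two paths that exist in one fibre.

For intuitionistic predicate logic, completeness over fixed spaces was studied by Moerdijk \cite{moe82} for sheaves, and by Kremer \cite{kre19} for constant domains over zero-dimensional metrizable spaces.
Our negative results do not transfer to that setting.
Both $\theta$ and (A3) use conditions on an individual that hold at a point without holding nearby.

\section{Conclusion and Future Work}\label{sec:conclusion}

Over a separable metrizable space, the union of $\Sfour$, first-order logic and the reduction axioms is complete exactly when the space is brittle.
For analytic spaces whose isolated points are not dense, this is also equivalent to recursive axiomatizability of the logic and to its closure under update necessitation.

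Three cases lie outside these results.
The first is that of nonseparable spaces, where the finite stages of Lemma~\ref{lem:qopen} no longer suffice.
The second is that of non-analytic spaces.
Theorem~\ref{thm:char} covers them, but the proof of Theorem~\ref{thm:standard} needs a dense completely metrizable subspace, and we do not know whether the dichotomy survives without one.
The third is that of spaces with dense isolated points.
There the dichotomy fails, as the one-point space shows, and it remains to determine which of their logics are axiomatizable.

\begin{thebibliography}{99}
\small
\bibitem{ak08} S. Awodey and K. Kishida (2008): Topology and modality: the topological interpretation of first-order modal logic. \emph{Review of Symbolic Logic} 1, 146--166.
\bibitem{ak12} S. Awodey and K. Kishida (2012): Topological completeness of first-order modal logic. In \emph{Advances in Modal Logic} 9, College Publications.
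\bibitem{bms98} A. Baltag, L. S. Moss and S. Solecki (1998): The logic of public announcements, common knowledge, and private suspicions. In \emph{Proceedings of TARK 1998}.
\bibitem{bgl15} G. Bezhanishvili, D. Gabelaia and J. Lucero-Bryan (2015): Modal logics of metric spaces. \emph{Review of Symbolic Logic} 8.
\bibitem{gss09} D. M. Gabbay, V. B. Shehtman and D. P. Skvortsov (2009): \emph{Quantification in Nonclassical Logic}, Vol.~1. Elsevier.
\bibitem{kec95} A. S. Kechris (1995): \emph{Classical Descriptive Set Theory}. Springer.
\bibitem{kis17} K. Kishida (2017): Categories for dynamic epistemic logic. In \emph{Proceedings of TARK 2017}. arXiv:1707.08753.
\bibitem{kre13} P. Kremer (2013): Strong completeness of S4 for any dense-in-itself metric space. \emph{Review of Symbolic Logic} 6.
\bibitem{kre14} P. Kremer (2014): Quantified modal logic on the rational line. \emph{Review of Symbolic Logic} 7.
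\bibitem{kre19} P. Kremer (2019): Quantified intuitionistic logic over metrizable spaces. \emph{Review of Symbolic Logic} 12.
\bibitem{lan15} T. Lando (2015): First order S4 and its measure-theoretic semantics. \emph{Annals of Pure and Applied Logic} 166.
\bibitem{mm92} S. Mac Lane and I. Moerdijk (1992): \emph{Sheaves in Geometry and Logic}. Springer.
\bibitem{mt44} J. C. C. McKinsey and A. Tarski (1944): The algebra of topology. \emph{Annals of Mathematics} 45, 141--191.
\bibitem{moe82} I. Moerdijk (1982): Some topological spaces which are universal for intuitionistic predicate logic. \emph{Indagationes Mathematicae} 44.
\bibitem{mos76} A. Mostowski (1976): A remark on models of the G\"odel--Bernays axioms for set theory. In G. H. M\"uller, ed., \emph{Sets and Classes}, North-Holland.
\bibitem{rs63} H. Rasiowa and R. Sikorski (1963): \emph{The Mathematics of Metamathematics}. PWN.
\bibitem{sim09} S. G. Simpson (2009): \emph{Subsystems of Second Order Arithmetic}, 2nd ed. Cambridge University Press.
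\end{thebibliography}

\end{document}
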